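# Safe Regulation of Parabolic PDE–ODE Cascades with a Protected Region: Exact Threshold and Optimal Decay Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a reaction–diffusion PDE cascaded with an ODE can be regulated to zero while the ODE output, and the PDE state on a prescribed compact set, stay nonnegative. The PDE is posed in a smooth bounded domain of any dimension and is actuated in an open set away from the protected set. For linear plants we find the supremum of the safely achievable decay rates. It is the principal Dirichlet eigenvalue of the *hull*, which is the protected set together with everything it cuts off from the actuators. If the ODE is attached inside the hull, its real eigenvalues also limit the rate. Every smaller positive rate is attained by a linear feedback plus a multiple of one fixed signal. This takes $m+1$ scalar actuators with designed shapes, where $m$ is the largest multiplicity among the slow eigenvalues, and the count is sharp. For globally Lipschitz semilinear plants with the ODE attached outside the hull and a nonzero hull eigenvalue, we determine which strictly safe initial states that are nonnegative on the hull can be safely regulated. For linear plants with exact full-state measurement, the same rates are attained adaptively when the reaction profile and the ODE input gain are unknown.

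## 1 Introduction

### 1.1 Safe control of PDE–ODE cascades

Backstepping stabilizes an ODE that is actuated through a diffusion process [1]. Safety during the transient is a further requirement, treated for ODEs by nonovershooting designs [2] and control barrier functions [3]. These tools have been carried over to the Stefan problem [4] and to hyperbolic cascades [5].

Jiang and Wang [6] treated an unstable one-dimensional parabolic cascade with two unknown parameters. They add a signal $Me^{-ct}$ to a backstepping feedback, and choose $M$ so that the ODE output stays nonnegative while the state decays. The PDE state itself is unconstrained in [6]. In thermal and chemical processes, however, the temperature or concentration must often respect a limit throughout a sensitive region. We ask how much of an unstable plant can be protected in this way, how fast it can then be regulated, and how many actuators are needed.

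### 1.2 Parabolic control under constraints

Constraints on the input, or on the state in the whole domain, cause waiting times [7,8] and can block controllability [8–10]. Our obstruction uses the comparison and eigenfunction arguments of that literature. The special role of real eigenvalues under sign constraints goes back to Brammer [11].

In the positive direction, we use the Lax–Malgrange duality between approximation and unique continuation [12,13]. It was applied to finite-horizon tracking for the heat equation in [14]. We also use quasi-static deformation [15], modal stabilization with as many inputs as the largest multiplicity [16,17], and the fixed-point method of [18].

### 1.3 Main contribution

1) Whereas [6] gives a sufficient design for one scalar constraint in one dimension, Theorem 1 gives a necessary and sufficient condition for linear plants with an arbitrary compact protected set in any dimension. It also identifies the supremum of the safe decay rates. To our knowledge, no such characterization was available for constraints on part of the domain.

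2) The controller keeps the structure used in [6]. When the slow eigenvalues are simple, two scalar inputs enforce the whole continuum of constraints at any rate below the optimum. One input is in general not enough.

3) For globally Lipschitz semilinear plants with the ODE attached outside the hull, Theorem 2 reduces safe regulation to the behavior of an *uncontrolled* Dirichlet problem on the hull. The case of a zero hull eigenvalue is excluded.

4) In contrast to the two bounded unknown constants in [6], Theorem 3 allows an unknown reaction profile and an unknown input gain without known bounds. As in [6], the plant is linear and the full state is measured exactly.

### 1.4 Notation

$C_0(\Omega)$ is the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. The state $X=(u,Y)$ belongs to $\mathcal X=C_0(\Omega)\times\mathbb R^n$, with norm $\|X\|=\max\{\|u\|_\infty,|Y|\}$. A function $\beta$ is identified with $(\beta,0)\in\mathcal X$. We write $u^\pm=\max\{\pm u,0\}$, $e_1$ for the first unit vector, and $\delta_{x_0}$ for the unit mass at $x_0$. Positive constants $c,C$ may change from line to line.

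## 2 Problem Formulation

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $x_0\in\Omega$ and $\varepsilon>0$. We study

$$\dot Y(t)=AY(t)+Bu(x_0,t),\tag{1}$$

$$u_t=\varepsilon\Delta u+f(x,u)+U(x,t)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{2}$$

Here $Y=[y_1,\dots,y_n]^\top$ with $n\ge1$, and $(A,B)$ is in controllable form: $\dot y_i=y_{i+1}$ for $i<n$, and $\dot y_n=\sum_iI_iy_i+bu(x_0,t)$ with $b>0$. Put $p(s)=\det(sI-A)$.

An *input* $U$ is bounded on bounded time intervals and vanishes outside a nonempty open set $\omega$. It *uses $N$ actuators* if $U=\sum_{i=1}^NU_i(t)\beta_i(x)$, with fixed shapes $\beta_i\in C_0(\Omega)$ that vanish outside $\omega$.

The protected set is a compact set $K\subset\Omega$. Let $G$ be the union of the components of $\Omega\setminus K$ that meet $\omega$. The *hull* of $K$ is

$$H=\Omega\setminus G .$$

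For example, the hull of a sphere actuated from outside is the closed ball.

**Assumption 1.** $\overline\omega\subset\Omega\setminus(K\cup\{x_0\})$. Every component of $\Omega\setminus\{x_0\}$ and of $G\setminus\{x_0\}$ meets $\omega$. (The second condition is automatic if $d\ge2$.)

**Assumption 2.** $f\in C^\infty(\overline\Omega\times\mathbb R)$, $f(x,0)=0$ and $|f_u|\le C_f$.

Both assumptions hold throughout. Set $\lambda=f_u(\cdot,0)$ and

$$L=\varepsilon\Delta+\lambda,\qquad \mathcal A(u,Y)=(Lu,\;AY+Bu(x_0)).$$

The plant is *linear* if $f(x,u)=\lambda(x)u$.

**Control objective.** Define the barrier function

$$h(X)=\min\Big\{y_1,\ \min_{x\in K}u(x)\Big\}.$$

It is superadditive, positively homogeneous and 1-Lipschitz. A state is *safe* if $h\ge0$ and *strictly safe* if $h>0$. An initial state $X_0=(u_0,Y_0)$ is *safely regulated* by an input if $X(t)$ is safe for all $t\ge0$ and tends to zero. A rate $\sigma>0$ is *achievable* if every strictly safe state can be safely regulated with $\|X(t)\|=O(e^{-\sigma t})$.

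The answer is expressed through the principal Dirichlet eigenvalue of the hull,

$$\Lambda=\inf\Big\{\int_\Omega\big(\varepsilon|\nabla\varphi|^2-\lambda\varphi^2\big):\ \varphi\in H_0^1(\Omega),\ \varphi=0\text{ a.e. on }G,\ \|\varphi\|_{L^2}=1\Big\},\tag{3}$$

with $\inf\emptyset=+\infty$. Let $\alpha$ be the largest real eigenvalue of $A$, with $\alpha=-\infty$ if there is none. Define

$$\sigma^*=\begin{cases}\Lambda,&x_0\notin H,\\ \min\{\Lambda,-\alpha\},&x_0\in H.\end{cases}\tag{4}$$

We use the comparison principle, the strong maximum principle, Hopf's lemma, interior regularity, and the following standard facts.

**(F1)** $\mathcal A$ has compact resolvent and generates an analytic semigroup on $\mathcal X$ [19]. Every initial state and input give a unique mild solution in $C([0,\infty);\mathcal X)$.

**(F2)** Let $Q=\Omega\times(0,T)$, $|a|\le C_f$ and $1+d/2<r<\infty$. The solution $z=\mathcal S_ag$ of $z_t-\varepsilon\Delta z-az=g$ with zero initial and boundary data has a Hölder norm on $\overline Q$ bounded by $C\|g\|_{L^r(Q)}$, uniformly in $a$ [20].

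**(F3)** Let $D$ be open and connected, and let $D'\subset D$ be open and nonempty. A solution of $(L-s)\varphi=0$ in $D$, with $s\in\mathbb C$, that vanishes on $D'$ is zero. A $W^{2,1}_{2,\rm loc}$ solution of $\xi_t+\varepsilon\Delta\xi+a\xi=0$ in $D\times(0,T)$, with $a$ bounded, that vanishes on $D'\times(0,T)$ is zero [21].

## 3 Limits Imposed by Safety

We handle irregular hulls by adding strong absorption outside them. Let $\rho(x)=\min\{1,\operatorname{dist}(x,H)\}$, which is positive on $G$ and zero on $H$. For $k\in\mathbb N$, let $-\Lambda_k$ be the principal Dirichlet eigenvalue of $L-k\rho$ in $\Omega$. Let $\varphi_k>0$ be its eigenfunction, normalized in $L^2$.

**Lemma 1.** $\Lambda_k\uparrow\Lambda$. If $\Lambda<\infty$, a subsequence of $\varphi_k$ converges in $L^2$ to a function $\varphi\ge0$ that vanishes a.e. on $G$. Moreover, $\int u_0\varphi>0$ for every $u_0\in C_0(\Omega)$ that is positive on $K$ and nonnegative on $H$.

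*Proof.* By the Rayleigh formula, $\Lambda_k$ is nondecreasing and at most $\Lambda$. If it is bounded, then $\varphi_k$ is bounded in $H_0^1$ and $\int\rho\varphi_k^2=O(1/k)$. A subsequence then converges, weakly in $H_0^1$ and strongly in $L^2$, to a function $\varphi$ that is admissible in (3) and has energy at most $\lim\Lambda_k$. Hence $\lim\Lambda_k=\Lambda$.

The limit solves $(L+\Lambda)\varphi=0$ in the open set $H\setminus K$. If $\int u_0\varphi=0$, then $\varphi=0$ a.e. near $K$. Each component of $H\setminus K$ has a boundary point in $K$, because $\Omega$ is connected. Then (F3) gives $\varphi=0$, a contradiction. □

Let $w_k$ solve

$$\partial_tw_k=\varepsilon\Delta w_k+f(x,w_k)-k\rho w_k,\qquad w_k|_{\partial\Omega}=0,\qquad w_k(0)=u_0^+.\tag{5}$$

By comparison, $w_k\ge w_{k+1}\ge0$. We call $w=\lim_kw_k$ the *Dirichlet flow on the hull* starting from $u_0$.

If $H=\overline D$ for a smooth open set $D$, then $w$ is the usual solution in $D$ with zero boundary values. Indeed, the energy estimate bounds $w_k$ in $L^2(0,T;H_0^1(\Omega))$ and bounds $k\iint\rho w_k^2$. So the limit vanishes a.e. outside $D$ and solves the equation in $D$.

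**Lemma 2.** Let $X_0$ be strictly safe with $u_0\ge0$ on $H$. Every safe trajectory from $X_0$ satisfies $u\ge w\ge0$ on $H\times[0,\infty)$. If $\Lambda<\infty$, it also satisfies

$$\|u(t)\|_\infty\ge c\exp\Big(-\Lambda t-\int_0^t\vartheta(\tau)\,d\tau\Big),\tag{6}$$

where $\vartheta(t)=\sup\{|f(x,r)/r-\lambda(x)|:\ x\in\Omega,\ 0<r\le\|u(t)\|_\infty\}$.

*Proof.* Fix $T,\eta>0$. Points of $G$ at which $\rho$ is small are close to $\partial G\subset K\cup\partial\Omega$, where $u\ge0$. By uniform continuity, there are $\rho_0>0$ and a nonnegative $\chi\in C^\infty(\overline\Omega)$ such that

$$\chi=0\ \text{ on }\{\rho<\rho_0\},\qquad \rho\ge\rho_0\ \text{ on }\omega,\qquad -u\le\eta/2+\chi\ \text{ on }G\times[0,T].$$

The difference $z=w_k-u$ satisfies $z(0)=u_0^-\le\eta+\chi$ and

$$\mathcal Pz:=z_t-\varepsilon\Delta z-az+k\rho z=-k\rho u-U$$

for some $|a|\le C_f$. For $\bar z=e^{C_ft}(\eta+\chi)$ we obtain

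$$\mathcal P\bar z-\mathcal Pz\ge e^{C_ft}\big(k\rho\eta/2-\varepsilon\Delta\chi\big)+U .$$

This is nonnegative for large $k$, since $\Delta\chi$ and $U$ vanish where $\rho<\rho_0$. Thus $z\le\bar z$, which gives $w\le u+e^{C_fT}\eta$ on $H\times[0,T]$. Letting $\eta\to0$ proves the first claim.

Next, test (5) with $\varphi_k$, integrate in time, and pass to the limit along the subsequence of Lemma 1. The function $J(t)=\int w(t)\varphi$ satisfies

$$\dot J=-\Lambda J+\int\big(f(x,w)-\lambda w\big)\varphi\ \ge\ -(\Lambda+\vartheta)J .$$

Here we used $0\le w\le u$ on $H$. Since $J(0)>0$ and $J(t)\le C\|u(t)\|_\infty$, (6) follows. □

## 4 Nominal Safe Control

In this section the plant is linear. In Sections 4.1–4.4 we fix $0\le\sigma<\sigma^*$. Let $m=m(\sigma)$ be the largest geometric multiplicity of an eigenvalue of $\mathcal A$ with real part at least $-\sigma$. Put $m=1$ if there is no such eigenvalue.

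### 4.1 Stabilizing feedback

**Lemma 3.** Let $D$ be $\Omega$ or $G$, and let $s,\nu\in\mathbb C$. Suppose that a complex measure $\phi$ vanishes on $\omega$ and satisfies $(s-L)\phi=\nu\delta_{x_0}$ in $D$. Then $\phi=0$ on $D$. If $x_0\in D$, then also $\nu=0$.

*Proof.* By elliptic regularity, (F3) and Assumption 1, $\phi=0$ on $D\setminus\{x_0\}$. If $x_0\in D$, then $\phi=\nu'\delta_{x_0}$ on $D$. The distribution $(s-L)\delta_{x_0}$ has order two, so $\nu'=0$ and then $\nu=0$. □

**Lemma 4.** There are nonnegative, nonzero shapes $\beta_1,\dots,\beta_m\in C_c^\infty(\omega)$, a bounded linear map $F:\mathcal X\to\operatorname{span}\{\beta_1,\dots,\beta_m\}$ and $\gamma>0$ such that $\mathcal A_F=\mathcal A+F$ satisfies

$$\|e^{t\mathcal A_F}\|\le Ce^{-(\sigma+\gamma)t}.\tag{7}$$

*Proof.* An eigenvector $(\phi,q)$ of $\mathcal A^*$ satisfies

$$(s-L)\phi=(q^\top B)\delta_{x_0},\qquad q^\top A=sq^\top .$$

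If $\phi$ vanished on $\omega$, Lemma 3 would give $\phi=0$ and $q^\top B=0$. Controllability of $(A,B)$ would then give $q=0$. So no eigenvector of $\mathcal A^*$ annihilates $C_c^\infty(\omega)$.

There are finitely many eigenvalues with $\operatorname{Re}s\ge-\sigma$. For each of them, some $m$-tuple of shapes therefore pairs with a basis of the adjoint eigenspace in a matrix of full row rank.

All these shapes lie in the span of finitely many nonnegative functions in $C_c^\infty(\omega)$. Consider a general $m$-tuple in this span. Each rank condition holds outside the zero set of a nonzero polynomial in its coefficients. Hence all of them hold for some tuple with positive coefficients.

By the Hautus test, this tuple controls the finite-dimensional spectral part belonging to $\operatorname{Re}s\ge-\sigma$. Pole placement on that part gives (7), as in [16,17]. □

### 4.2 Safe modes

A *safe mode at* $s\in\mathbb R$ is a strictly safe state $V$ in the domain of $\mathcal A$ such that $(s-\mathcal A)V\in C_c^\infty(\omega)$. It generates the safe trajectory $e^{st}V$. For $s\ge-\sigma$, write $R_s=(s-\mathcal A_F)^{-1}$.

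**Lemma 5.** For every real $s\ge-\sigma$ there is $\beta\in C_c^\infty(\omega)$ with $h(R_s\beta)>0$.

*Proof.* We first allow forcing in all of $G$. Choose $k$ with $\Lambda_k>-s$. Then $v=(s-L+k\rho)^{-1}\beta_1$ is positive in $\Omega$, and $(s-L)v=\beta_1-k\rho v$ vanishes on $H$.

The vector $Y=y[1,s,\dots,s^{n-1}]^\top$ solves $(s-A)Y=Bv(x_0)$ exactly when $p(s)y=bv(x_0)$. There are two cases.

- If $x_0\in H$, then $s>\alpha$ by (4). So $p(s)>0$, and the solution $y$ is positive.
- If $x_0\notin H$, take $y=1$ and add a function in $C_c^\infty(G)$ to $v$ so that $v(x_0)=p(s)/b$.

In both cases $V=(v,Y)$ is strictly safe, and $(s-\mathcal A)V=g$ with $g\in C_0(\Omega)$ vanishing on $H$. Thus $V=R_s(g-FV)$.

We now move the forcing into $\omega$. Let $\ell(X)=\int_Ku\,d\mu+\nu y_1$, with $\mu$ a signed measure, be any functional that annihilates $R_sC_c^\infty(\omega)$. Put $(\phi,q)=R_s^*\ell$. Then $\phi$ vanishes on $\omega$, so it annihilates the range of $F$. Consequently,

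$$(s-L)\phi=\mu+(q^\top B)\delta_{x_0}\quad\text{in }\Omega .$$

Lemma 3 gives $\phi=0$ on $G$, and therefore $\ell(V)=\int g\,d\phi=0$.

By the Hahn–Banach theorem, $(v|_K,y)$ is a limit in $C(K)\times\mathbb R$ of the corresponding components of states $R_s\beta$. A sufficiently good approximation is strictly safe. □

At large growth rates a safe mode can be approached safely from rest.

**Lemma 6.** Let $\beta\in C_c^\infty(\omega)$ be nonnegative and nonzero, and let $S>0$ be large enough. The trajectory $Z^0$ from $Z^0(0)=0$ under the input $e^{St}\beta$ is strictly safe for all $t>0$. Moreover, $e^{-St}Z^0(t)$ tends to the safe mode $V^0=(S-\mathcal A)^{-1}\beta$. No condition on $\sigma^*$ is needed here.

*Proof.* The function $v(t)=e^{tL}\beta$ is positive in $\Omega$ for $t>0$. So is the PDE component $e^{S\cdot}*v$ of $Z^0$, where $*$ denotes convolution in time.

Let $\kappa(t)=e_1^\top e^{tA}B$. It is exponentially bounded, and it is positive on some interval $(0,t_0]$ because $\kappa(t)\sim bt^{n-1}/(n-1)!$ as $t\to0$. For $t\ge t_0$ and large $S$,

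$$\int_0^te^{-S\tau}\kappa(\tau)\,d\tau\ge e^{-St_0/2}\int_0^{t_0/2}\kappa(\tau)\,d\tau-Ce^{-(S-C)t_0}>0 .$$

Hence $\kappa*e^{S\cdot}>0$ on $(0,\infty)$, and $y_1=(\kappa*e^{S\cdot})*v(x_0,\cdot)>0$.

If $S$ also exceeds the growth bound of $\mathcal A$, then

$$e^{-St}Z^0(t)=\int_0^te^{\tau(\mathcal A-S)}\beta\,d\tau\ \longrightarrow\ V^0 .$$

The PDE component $v^0$ of $V^0$ is positive in $\Omega$, and its output is $bv^0(x_0)/p(S)>0$. □

Fix such an $S$ for $\beta=\beta_1$.

### 4.3 One additional actuator

Lemma 5 uses a different shape for each $s$. The next lemma merges them into one. The idea is that multiplying a shape by $s$, or applying $L$ to it, produces the same mode outside $\omega$.

**Lemma 7.** There are $\beta_0\in C_c^\infty(\omega)$ and a smooth family of safe modes $V_s$, $s\in[-\sigma,S]$, such that

$$(s-\mathcal A)V_s\in\mathcal U:=\operatorname{span}\{\beta_0,\beta_1,\dots,\beta_m\}.$$

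*Proof.* The inequality $h(R_s\beta)>0$ is open in $s$, and the shapes that satisfy it form a convex set. Cover $[-\sigma,S]$ by finitely many intervals on each of which one shape from Lemma 5 works. Combine these shapes by a continuous partition of unity, and approximate the partition uniformly by polynomials. This gives $\psi_0,\dots,\psi_N\in C_c^\infty(\omega)$ such that

$$\widetilde V_s=R_s\sum_{j=0}^Ns^j\psi_j$$

is strictly safe for every $s\in[-\sigma,S]$. Define

$$\beta_0=\sum_{j=0}^NL^j\psi_j,\qquad \zeta_s=\sum_{j=1}^N\sum_{i=0}^{j-1}s^{j-1-i}L^i\psi_j,\qquad V_s=\widetilde V_s-\zeta_s .\tag{8}$$

Both $\beta_0$ and $\zeta_s$ belong to $C_c^\infty(\omega)$. Since $\zeta_s$ vanishes on $K$, we have $h(V_s)=h(\widetilde V_s)>0$. Since $\zeta_s(x_0)=0$, telescoping gives

$$(s-\mathcal A)\zeta_s=\sum_js^j\psi_j-\beta_0 .$$

Therefore $(s-\mathcal A)V_s=\beta_0+F\widetilde V_s\in\mathcal U$. □

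### 4.4 Selection of the safety signal

We start from rest at the growth rate $S$ and lower the rate slowly to $-\sigma$.

**Lemma 8.** There is a piecewise continuous signal $\delta:[0,\infty)\to\mathcal U$, equal for large $t$ to $e^{-\sigma t}$ times a fixed shape, with the following property. The solution of $\dot Z=\mathcal A_FZ+\delta$, $Z(0)=0$, satisfies $\|Z(t)\|\le Ce^{-\sigma t}$, and for every $\tau>0$ there is $c_\tau>0$ such that

$$h(Z(t))\ge c_\tau e^{-\sigma t},\qquad t\ge\tau.\tag{9}$$

Moreover, $Z=Z^0$ on an initial interval $[0,T]$.

*Proof.* Define a Lipschitz path $(s(r),V(r))$, $0\le r\le2$, of safe modes. For $r\le1$, keep $s=S$ and move along the segment from $V^0$ to $V_S$. For $r\ge1$, decrease $s$ linearly to $-\sigma$ and take $V(r)=V_{s(r)}$. Along this path,

$$h(V(r))\ge2c>0,\qquad \theta(r):=(s(r)-\mathcal A_F)V(r)\in\mathcal U .$$

For a parameter $T>0$ and $t\ge T$, put

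$$r(t)=\min\{2,(t-T)/T\},\qquad \Gamma(t)=\exp\Big(ST+\int_T^ts(r(\tau))\,d\tau\Big).$$

Define

$$\delta(t)=\begin{cases}e^{St}\beta_1-FZ^0(t),&t<T,\\ \Gamma(t)\,\theta(r(t)),&t\ge T.\end{cases}\tag{10}$$

Then $Z=Z^0$ on $[0,T]$. For $t\ge T$, the error $W=Z/\Gamma-V(r(t))$ solves

$$\dot W=\big(\mathcal A_F-s(r(t))\big)W-\tfrac{d}{dt}V(r(t)).$$

Because $s\ge-\sigma$, estimate (7) gives

$$\|W(t)\|\le C\|W(T)\|+\frac{C}{\gamma T},$$

with $C$ independent of $T$. By Lemma 6, $W(T)\to0$ as $T\to\infty$.

Fix $T$ so large that $\|W\|\le c$. Then $h(Z)\ge c\Gamma$ and $\|Z\|\le C\Gamma$ on $[T,\infty)$. For $t\ge3T$, $\Gamma$ is a constant multiple of $e^{-\sigma t}$. Together with strict safety on $(0,T]$, this proves the lemma. □

The controller is

$$U=FX+M\delta(t).\tag{11}$$

Its amplitude is selected to satisfy

$$M>M_0(X_0):=\sup_{t>0}\frac{\big[h(e^{t\mathcal A_F}X_0)\big]^-}{h(Z(t))}.\tag{12}$$

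Only the number $M$ depends on the initial state.

### 4.5 Result of the nominal safe control

**Theorem 1.** Let the plant be linear, and let Assumptions 1 and 2 hold. Every strictly safe state can be safely regulated if and only if $\sigma^*>0$. In that case $\sigma^*$ is the supremum of the achievable rates. More precisely:

1) Let $0<\sigma<\sigma^*$. For every strictly safe $X_0$, the number $M_0(X_0)$ is finite. The controller (11), (12) uses $m(\sigma)+1$ actuators and gives
$$h(X(t))\ge ce^{-\sigma t},\qquad \|X(t)\|+\|U(t)\|_\infty\le Ce^{-\sigma t},\qquad t\ge0,$$
where $c,C>0$ may depend on $X_0$ and $M$.

2) If $\sigma^*<\infty$, there are strictly safe initial states from which every safe trajectory, under any input, satisfies $\|X(t)\|\ge ce^{-\sigma^*t}$.

3) Suppose that a real eigenvalue $s>-\sigma$ of $\mathcal A$ has an $N$-dimensional eigenspace that contains no strictly safe state. Then $\sigma$ is not achievable with any fixed set of $N$ or fewer actuators.

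*Proof.* (1) Write $X_F(t)=e^{t\mathcal A_F}X_0$, so that $X=X_F+MZ$. By continuity, $h(X_F)\ge h(X_0)/2$ on some interval $[0,\tau]$. The quotient in (12) vanishes there, and (7) and (9) bound it for $t\ge\tau$. So $M_0<\infty$.

Superadditivity gives $h(X)\ge h(X_0)/2$ on $[0,\tau]$, and $h(X)\ge(M-M_0)h(Z)$ afterwards. The upper bounds follow from (7) and Lemma 8.

(2) Take $u_0>0$ in $\Omega$ and $y_1(0)>0$. If $\sigma^*=\Lambda$, apply (6), in which $\vartheta=0$.

Otherwise $x_0\in H$ and $\sigma^*=-\alpha$. Choose a real $q\ne0$ with $q^\top A=\alpha q^\top$. By controllability we may normalize it so that $q^\top B>0$. Taking $y_n(0)$ large makes $q^\top Y_0>0$. Lemma 2 gives $u(x_0,t)\ge0$, so (1) yields $q^\top Y(t)\ge e^{\alpha t}q^\top Y_0$.

Properties 1 and 2 imply the first two assertions of the theorem.

(3) Suppose that $\sigma$ is achievable with shapes that span a space $\mathcal U'$ of dimension at most $N$.

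If $P\in\ker(s-\mathcal A^*)$ annihilates $\mathcal U'$, then $PX(t)=e^{st}PX_0$. Since $s>-\sigma$, $P$ vanishes on the open set of strictly safe states, and so $P=0$. The adjoint eigenspace has dimension $N$. Restriction therefore maps it bijectively onto the dual of $\mathcal U'$.

Separate the eigenspace from the open convex cone $\{h>0\}$. This gives a functional $\ell$ that vanishes on the eigenspace and is positive on the cone. By the Fredholm alternative, $\ell=(s-\mathcal A^*)P$ for some $P$. After adding an adjoint eigenvector, $P$ annihilates $\mathcal U'$. For every input annihilated by $P$,

$$\tfrac{d}{dt}\big(e^{-st}PX\big)=-e^{-st}\ell(X).\tag{13}$$

Integrating (13) along a safe trajectory with rate $\sigma$ gives $PX_0\ge0$ for every strictly safe $X_0$.

Adding any element of $C_c^\infty(\omega)$ preserves strict safety, so $P$ annihilates $C_c^\infty(\omega)$. Hence (13) applies to the trajectory $Z^0$ of Lemma 6, and it gives $PZ^0(t)<0$ for $t>0$. But $Z^0(t)$ is strictly safe, a contradiction. □

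**Remark 1.** The proof of property 1 uses only that $X_F$ is continuous, starts strictly safe and is $O(e^{-\sigma t})$. The correction $MZ$ can therefore be added to any trajectory with these properties, whichever controller produced it.

## 5 Safe Control of Semilinear Plants

We return to a general $f$ and assume $x_0\notin H$. Inputs may now have any shape in $\omega$.

### 5.1 Tracking on the hull

A *virtual trajectory* is a solution of (2) in which $U$ is replaced by a bounded force that vanishes on $H$. The functions $w_k$ are examples.

**Lemma 9.** Let $\tilde u\in C([0,T];C_0(\Omega))$ coincide on $H\times[0,T]$ with a virtual trajectory. For every $\eta>0$ there is an input for which the solution of (2) from $\tilde u(0)$ satisfies $|u-\tilde u|<\eta$ on

$$E=\big((H\cup\{x_0\})\times[0,T]\big)\cup\big(\Omega\times\{T\}\big).$$

The proof is given in the Appendix.

### 5.2 Regulation near the origin

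**Lemma 10.** Let $0<\sigma<\Lambda$. There is $\eta>0$ with the following property. Suppose that $u_1\in C_0(\Omega)$ satisfies $0\le u_1\le\eta$ and is positive on $K$. Then every state in some neighborhood of $X_1=(u_1,\eta e_1)$ has a strictly safe trajectory with $\|X\|+\|U\|_\infty=O(e^{-\sigma t})$.

*Proof.* Take $F,\delta,Z,T$ from Section 4 for the linearized plant. Choose $t_0\in(0,T)$ such that $\kappa>0$ on $(0,t_0]$ and $e_1^\top e^{tA}e_1>0$ on $[0,t_0]$. For $0<M\le1$, set $\eta=M^2$ and apply

$$U=Me^{St}\beta_1\ \text{ for }t\le t_0,\qquad U=FX+M\delta\ \text{ for }t>t_0 .$$

Let $\|X(0)\|\le2M^2$ and $D=X-MZ$. For bounded $u$ we have $|f(x,u)-\lambda u|\le Cu^2$. Gronwall's inequality therefore gives $\|D\|\le CM^2$ on $[0,t_0]$. Afterwards,

$$\dot D=\mathcal A_FD+f(\cdot,u)-\lambda u .$$

As long as $\|D\|\le Me^{-\sigma t}$, the forcing is at most $CM^2e^{-2\sigma t}$, and (7) gives $\|D\|\le C'M^2e^{-\sigma t}$. The constants do not depend on $M$. For small $M$ this bound thus holds for all $t$, and

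$$h(X(t))\ge(c_{t_0}M-C'M^2)e^{-\sigma t}>0,\qquad t\ge t_0 .$$

Fix such an $M$. For $X(0)=X_1$, the maximum principle gives $u\ge0$ in $\Omega$ and $u>0$ on $K$ during $[0,t_0]$. The choice of $t_0$ then gives $y_1>0$ on that interval. By continuous dependence, strict safety on $[0,t_0]$ persists for nearby initial states. □

### 5.3 Result for semilinear plants

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $x_0\notin H$. In properties 1 and 2, let $X_0$ be strictly safe with $u_0\ge0$ on $H$, and let $w$ be the Dirichlet flow on the hull starting from $u_0$.

1) If $\Lambda<0$, then $X_0$ cannot be safely regulated.

2) If $\Lambda>0$, then $X_0$ can be safely regulated if and only if
$$\sup_{x\in H}w(x,t)\to0\quad\text{as }t\to\infty.\tag{14}$$
In that case, for every $0<\sigma<\Lambda$, there is a strictly safe trajectory from $X_0$ with $\|X\|+\|U\|_\infty=O(e^{-\sigma t})$. No safe trajectory from $X_0$ decays at a rate larger than $\Lambda$.

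3) If $\Lambda>0$, then all strictly safe states, including those that take negative values in $H\setminus K$, can be safely regulated if and only if (14) holds for every nonnegative $u_0\in C_0(\Omega)$.

*Proof.* (1) Along a safely regulated trajectory, $\vartheta(t)\to0$. If $\Lambda<\infty$, then (6) gives

$$\liminf_{t\to\infty}t^{-1}\log\|u(t)\|_\infty\ge-\Lambda .$$

For $\Lambda<0$ this contradicts convergence to zero.

(2) The same inequality gives the bound on the rate. Necessity of (14) follows from $u\ge w$ on $H$.

Conversely, assume (14) and take $\eta$ from Lemma 10. Choose $T_1>0$ with $\sup_Hw(\cdot,T_1)<\eta$. The continuous functions $w_k(\cdot,T_1)$ decrease on the compact set $\overline H$. Hence $w_k(\cdot,T_1)<\eta$ on $\overline H$ for some $k$. The virtual trajectory $w_k$ is positive on $K\times[0,T_1]$. Put $u_1=\min\{w_k(\cdot,T_1),\eta\}$.

Choose a positive function $y\in C^n([0,T_1])$ such that $[y,\dots,y^{(n-1)}]^\top$ equals $Y_0$ at time $0$ and $\eta e_1$ at time $T_1$. Choose its $n$th derivatives at the two ends so that $b^{-1}p(d/dt)y$ equals $u_0(x_0)$ and $u_1(x_0)$ there. Such a function exists because both end values of $y$ are positive.

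By Tietze's theorem there is $\tilde u\in C([0,T_1];C_0(\Omega))$ with

$$\tilde u=w_k\ \text{ on }H\times[0,T_1],\quad \tilde u(x_0,\cdot)=b^{-1}p(d/dt)y,\quad \tilde u(0)=u_0,\quad \tilde u(T_1)=u_1 .$$

These prescriptions are compatible because $x_0\notin H$ and $u_0\ge0$ on $H$.

Apply Lemma 9 with a sufficiently small tolerance. The state $Y$ depends continuously on $u(x_0,\cdot)$. So the resulting trajectory is strictly safe on $[0,T_1]$ and ends in the neighborhood given by Lemma 10. That lemma completes the construction.

(3) Every nonnegative $u_0$ lies below a profile that is positive in $\Omega$, and $w$ is monotone in $u_0$. Necessity therefore follows from property 2.

For sufficiency, let $X_0$ be strictly safe. The uncontrolled solution $u^{\rm f}$ of (2) is positive on $K\times[0,t_1]$ for some $t_1>0$. Apply the input $N\beta$, where $\beta\in C_c^\infty(\omega)$ is nonnegative and nonzero. Comparison and Hopf's lemma give $u\ge u^{\rm f}$ and

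$$u(t_1)-u^{\rm f}(t_1)\ge Ne^{-C_ft_1}\int_0^{t_1}e^{\tau\varepsilon\Delta}\beta\,d\tau\ge cN\operatorname{dist}(\cdot,\partial\Omega).$$

Since $u^{\rm f}(t_1)\in C^1(\overline\Omega)$ vanishes on $\partial\Omega$, we have $u(t_1)\ge0$ for large $N$.

Continue from $u(t_1)$ by (5). This gives a virtual trajectory from $u_0$ that is positive on $K$. For a suitable $k$ and final time, it ends below $\eta$ on $H$. The construction in (2) applies with this trajectory in place of $w_k$, and it makes the ODE output positive on the whole interval. □

## 6 Safe Adaptive Control Design

Let the plant be linear, with $\lambda\in C^\infty(\overline\Omega)$ and $b>0$ unknown. The geometry, $\varepsilon$ and $A$ are known, and the state is measured exactly. The input may have any shape in $\omega$, since the shapes in (11) depend on $\lambda$.

### 6.1 Batch least-squares identifier

We use batch least squares [22], as in [5,6], with learning times triggered by the barrier. Fix a nonnegative, nonzero $\beta\in C_c^\infty(\omega)$.

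- Apply $U=0$ until $t_1$, the earlier of time $1$ and the first time at which $h(X)=h(X_0)/2$.
- Then apply $U=\beta$ until $t_2$, the earlier of $t_1+1$ and the first time at which $h(X)=h(X_0)/4$.

For strictly safe $X_0$, continuity gives $0<t_1<t_2\le2$. Define $g(x,t)=\int_0^tu(x,\tau)\,d\tau$ and

$$\pi=u-u_0-\varepsilon\Delta g-\int_0^tU\,d\tau,\qquad \pi_b=y_n-y_n(0)-\int_0^t\sum_iI_iy_i\,d\tau .$$

The estimates are

$$\hat\lambda(x)=\frac{\int_0^{t_2}\pi(x,t)g(x,t)\,dt}{\int_0^{t_2}g(x,t)^2\,dt},\qquad \hat b=\frac{\int_0^{t_2}\pi_b(t)g(x_0,t)\,dt}{\int_0^{t_2}g(x_0,t)^2\,dt}.\tag{15}$$

From time $t_2$ on, apply (11), (12), designed for $(\hat\lambda,\hat b)$, the desired rate $\sigma$ and the initial state $X(t_2)$.

### 6.2 Result of the safe adaptive control

**Theorem 3.** Fix $\sigma>0$. For every plant of this section with $\sigma^*>\sigma$, and every strictly safe $X_0$:

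1) $\hat\lambda=\lambda$ and $\hat b=b$.

2) The state is strictly safe for all $t\ge0$, and $\|X\|+\|U\|_\infty=O(e^{-\sigma t})$.

*Proof.* (1) Fix $x\in\Omega$ and suppose that $u(x,\cdot)=0$ on $[0,t_1]$. The free response at $x$ is analytic for $t>0$, so it vanishes for all time. On $(t_1,t_2]$, $u(x,\cdot)$ then equals the response to $\beta$, which is positive.

Thus $u(x,\cdot)$ is never identically zero on $[0,t_2]$, and the denominators in (15) are positive. Integrating (1) and (2) gives $\pi=\lambda g$ and $\pi_b=bg(x_0,\cdot)$.

(2) On $[0,t_2]$ we have $h(X)\ge h(X_0)/4$. From $t_2$ on, Theorem 1 applies. □

## 7 Examples

**The boundary-controlled rod of [6].** Consider (1) with $x_0=0$ and

$$u_t=\varepsilon u_{xx}+\lambda u,\qquad u_x(0,t)=0,\qquad u(1,t)=U(t),$$

with constant $\lambda$ and continuous initial data. Require $y_1\ge0$, and $u\ge0$ on $[0,a]$, where $0<a<1$. The threshold is

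$$\sigma^*=\min\Big\{\frac{\varepsilon\pi^2}{4a^2}-\lambda,\ -\alpha\Big\}.$$

For the upper bound, test the PDE with $\cos(\pi x/2a)$ on $(0,a)$. The boundary term $\varepsilon\pi u(a,t)/(2a)$ is nonnegative. The ODE is treated as in Theorem 1.

For the lower bound, apply Lemma 8 with $\Omega=(-3,3)$, $K=[-a,a]$ and $\omega=\{1<|x|<2\}$. The even part of $Z$, restricted to $[0,1]$, is a trajectory of the rod that satisfies (9). Add a large multiple of it to a backstepping closed-loop trajectory that decays faster than $\sigma$. The sum is safe by the argument of Theorem 1. It is generated by the control law of [6] with $Me^{-ct}$ replaced by $M$ times another fixed signal.

The simulation model of [6] has $\varepsilon=1$, $\lambda=10$ and $p(s)=(s-1)(s+2)$. For it, safe regulation from all strictly safe states fails for every $a$. If the ODE is replaced by an oscillator with nonreal eigenvalues, even an unstable one, it succeeds exactly when $a<\pi/(2\sqrt{10})\approx0.497$.

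**Balls and small hulls.** Let $j$ be the first positive zero of the Bessel function $J_{d/2-1}$. If $H$ is a ball of radius $R$ and $\lambda$ is constant, then $\Lambda=\varepsilon j^2/R^2-\lambda$. Protecting only the bounding sphere gives the same threshold. For a general hull, the Faber–Krahn inequality gives

$$\Lambda\ge\varepsilon j^2\big(|B_1|/|H|\big)^{2/d}-\max\lambda ,$$

where $B_1$ is the unit ball. So in a linear plant every hull of sufficiently small volume that avoids $x_0$ can be protected, however small $\omega$ is.

**Exactly two actuators.** Let the plant be linear and $d\ge2$. Suppose that the eigenvalues of $L$ are simple and distinct from those of $A$, and that the second one is positive. Let $K$ be a small ball, away from $\overline\omega$ and $x_0$, centered at a zero of the second eigenfunction. Then $m=1$ and $\sigma^*>0$, and the corresponding eigenspace of $\mathcal A$ contains no strictly safe state. One actuator stabilizes this plant. By Theorem 1, two actuators achieve any rate $\sigma\in(0,\sigma^*)$ safely, and one actuator achieves none.

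## 8 Conclusion and Future Work

For linear cascades, safe regulation with a protected region is governed by the single number (4). Every positive rate below it is reached with $m+1$ designed actuators. For semilinear cascades with the ODE outside the hull and $\Lambda>0$, the uncontrolled Dirichlet flow on the hull decides which strictly safe states that are nonnegative on the hull can be safely regulated.

Three cases are not settled here: the endpoint rate $\sigma=\sigma^*$, semilinear plants with $\Lambda=0$, and semilinear plants with $x_0\in H$. The approximation arguments give no explicit bound on the control effort, and the semilinear transient is open loop. Quantitative bounds and a feedback realization of that transient are natural next steps.

## Appendix: Proof of Lemma 9

*Reduction.* Let $\bar u$ be a virtual trajectory that agrees with $\tilde u$ on $H\times[0,T]$. The difference $\tilde u-\bar u$ is a uniform limit of smooth functions $\psi$ with compact support in $G\times[0,T]$. Each $\bar u+\psi$ is again a virtual trajectory.

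Changing the initial state by $\eta'$ changes a solution of (2) by at most $e^{C_fT}\eta'$, whatever the input. We may therefore assume that $\tilde u$ is itself a virtual trajectory, with force $g$.

*Linear approximation.* Fix $a\in\mathfrak B=\{a\in L^\infty(Q):|a|\le C_f\}$. We claim that $\mathcal S_ag$ lies in the closure, in $C(\overline E)$, of

$$\{\mathcal S_aU:\ U\in C_c^\infty(\omega\times(0,T))\}.$$

Let a measure $\mu$ on $\overline E$ annihilate this space. By (F2), there is $\xi\in L^{r'}(Q)$ such that $\int\mathcal S_a g'\,d\mu=\iint\xi g'$ for all $g'\in L^r(Q)$. Then $\xi=0$ on $\omega\times(0,T)$.

Take $g'=\psi_t-\varepsilon\Delta\psi-a\psi$ with $\psi\in C_c^\infty((G\setminus\{x_0\})\times(0,T))$. Then $\mathcal S_ag'=\psi$ vanishes on $\overline E$. Hence

$$\xi_t+\varepsilon\Delta\xi+a\xi=0\quad\text{in }(G\setminus\{x_0\})\times(0,T).$$

Interior regularity, (F3) and Assumption 1 give $\xi=0$ a.e. on $G\times(0,T)$. Since $g$ vanishes on $H$, we obtain $\int\mathcal S_ag\,d\mu=0$. The Hahn–Banach theorem proves the claim.

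*Continuous selection.* The set $\mathfrak B$ is compact and metrizable in the weak-$*$ topology. For a fixed bounded $g'$, the map $a\mapsto\mathcal S_ag'$ is continuous from $\mathfrak B$ to $C(\overline Q)$. This follows from the Hölder bound in (F2) and uniqueness for the limit equation.

So $\mathfrak B$ has a finite open cover such that, on its $i$th member, one input $U_i$ gives $\|\mathcal S_a(U_i-g)\|_{C(\overline E)}<\eta$. Take a subordinate partition of unity $\chi_i$ and set $U(a)=\sum_i\chi_i(a)U_i$. By convexity,

$$\|\mathcal S_a(U(a)-g)\|_{C(\overline E)}<\eta\qquad\text{for all }a\in\mathfrak B.\tag{16}$$

*Fixed point.* For $z\in C(\overline Q)$, put $a[z]=\int_0^1f_u(x,\tilde u+\tau z)\,d\tau\in\mathfrak B$. The map

$$z\mapsto\mathcal S_{a[z]}\big(U(a[z])-g\big)$$

is continuous on $C(\overline Q)$, and its range is relatively compact by (F2). Schauder's theorem gives a fixed point $z$. Then $u=\tilde u+z$ solves (2) with the input $U(a[z])$, and (16) is the required estimate. □

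## References

[1] M. Krstic. Compensating actuator and sensor dynamics governed by diffusion PDEs. *Systems & Control Letters* 58, 2009.

[2] M. Krstic and M. Bement. Nonovershooting control of strict-feedback nonlinear systems. *IEEE Trans. Automatic Control* 51, 2006.

[3] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automatic Control* 62, 2017.

[4] S. Koga and M. Krstic. Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics. *IEEE Trans. Automatic Control* 68, 2023.

[5] J. Wang and M. Krstic. Output-positive adaptive control of hyperbolic PDE-ODE cascades. arXiv:2309.05596.

[6] Y. Jiang and J. Wang. Output-positive adaptive control of parabolic PDE-ODE cascades. arXiv:2602.04656.

[7] J. Lohéac, E. Trélat and E. Zuazua. Minimal controllability time for the heat equation under unilateral state or control constraints. *Math. Models Methods Appl. Sci.* 27, 2017.

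[8] D. Pighin and E. Zuazua. Controllability under positivity constraints of semilinear heat equations. *Math. Control Relat. Fields* 8, 2018.

[9] C. Pouchol, E. Trélat and E. Zuazua. Phase portrait control for 1D monostable and bistable reaction-diffusion equations. *Nonlinearity* 32, 2019.

[10] D. Ruiz-Balet and E. Zuazua. Control under constraints for multi-dimensional reaction-diffusion monostable and bistable equations. *J. Math. Pures Appl.* 143, 2020.

[11] R. F. Brammer. Controllability in linear autonomous systems with positive controllers. *SIAM J. Control* 10, 1972.

[12] P. D. Lax. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. *Comm. Pure Appl. Math.* 9, 1956.

[13] B. Malgrange. Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Ann. Inst. Fourier* 6, 1956.

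[14] J. A. Bárcena-Petisco and E. Zuazua. Tracking controllability for the heat equation. arXiv:2310.00314.

[15] J.-M. Coron and E. Trélat. Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM J. Control Optim.* 43, 2004.

[16] R. Triggiani. On the stabilizability problem in Banach space. *J. Math. Anal. Appl.* 52, 1975.

[17] M. Badra and T. Takahashi. On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems. *ESAIM Control Optim. Calc. Var.* 20, 2014.

[18] C. Fabre, J.-P. Puel and E. Zuazua. Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh A* 125, 1995.

[19] A. Lunardi. *Analytic Semigroups and Optimal Regularity in Parabolic Problems.* Birkhäuser, 1995.

[20] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type.* AMS, 1968.

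[21] J.-C. Saut and B. Scheurer. Unique continuation for some evolution equations. *J. Differential Equations* 66, 1987.

[22] I. Karafyllis, M. Krstic and K. Chrysafi. Adaptive boundary control of constant-parameter reaction–diffusion PDEs using regulation-triggered finite-time identification. *Automatica* 103, 2019.
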